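# THE PRICE OF LOCAL PRECONDITIONING IN REVERSIBLE MARKOV CHAIN MONTE CARLO ON PRODUCT TARGETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Newton methods read the scales of a target density from its local Hessian. We determine what this costs in high dimensions. We consider all reversible accept-reject chains whose proposal depends only on the current point and on the first $k\ge2$ derivatives of the log-density there. The targets are products of $n$ factors. Each factor is an unknown, uniformly smooth and strongly log-concave density, rescaled by an unknown number in $[1,\sqrt\kappa]$. Cost is measured by the relaxation time of functions of one coordinate. We prove that the minimax cost has order
$$\min\{\kappa\,n^{1/(2k+1)},\ n^{1/(2k-3)}\}$$
when the mode is unknown, and order
$$n^{1/(2k+1)}\min\{\sqrt\kappa,\ n^{2/((2k+1)(4k-1))}\}$$
when it is known. For gradient and Hessian proposals and arbitrary scales, these orders are $n$ and $n^{9/35}$. On this class of targets, the scale-free rate $n^{1/3}$ proposed by Bui-Thanh and Ghattas is therefore unattainable by such chains in the first case, and can be improved in the second. Up to logarithms, the same orders govern mixing from a warm start to a small fixed accuracy.

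**Key words.** Markov chain Monte Carlo; Metropolis-Hastings; optimal scaling; Hessian; preconditioning; minimax lower bound; Hermite interpolation.

**AMS subject classifications.** 60J22, 65C05, 65C40

## 1. Introduction

A Metropolis-Hastings (MH) chain for a density $\pi\propto e^{-f}$ on $\mathbb R^n$ moves only as far as its acceptance test allows. On smooth i.i.d. targets the random walk needs order $n$ steps [17], and the Metropolis-adjusted Langevin algorithm (MALA) needs order $n^{1/3}$ [18]. Both slow down when the coordinates have different scales [3]. A common remedy is to precondition with $\nabla^2f$ at the current point [9, 13, 16].

Bui-Thanh and Ghattas [4] asked how such methods scale. They noted that the usual MH correction forces a proposal variance of order $n^{-1}$. Their scaled stochastic Newton algorithm (sSN) instead freezes the Hessian inside the acceptance ratio. Under a convergence assumption, they obtained the variance $n^{-1/3}$ whatever the scales of the coordinates. Freezing breaks detailed balance, however (see Section 5). This leaves open what scale-free rate a reversible Hessian-aware chain can reach.

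To make the question precise, fix $k\ge2$ and put $d=2k+1$. Throughout, $c$ and $C$ are positive constants depending only on $k$. Let $\mathcal G$ be the set of $g\in C^\infty(\mathbb R)$ with
$$\tfrac12\le g''\le2,\qquad |g^{(j)}|\le1\quad(3\le j\le d).$$
The class $\mathcal T_0(n,\kappa)$ consists of the potentials
$$f(\boldsymbol x)=\sum_{i=1}^nf_i(x_i),\qquad f_i(t)=g_i(t/\lambda_i),\qquad g_i\in\mathcal G,\quad 1\le\lambda_i\le\sqrt\kappa. \tag{1.1}$$
For $\kappa=\infty$ all positive $\lambda_i$ are allowed. The subclass $\mathcal T_1(n,\kappa)$ has $g_i'(0)=0$ for all $i$, so its mode is known. The index $\iota\in\{0,1\}$ will distinguish the two cases. These are targets of the form studied in [4], except that the shape $g_i$ is unknown and may vary with $i$.

Write $J_tf_i=(f_i'(t),\dots,f_i^{(k)}(t))$ and $J_{\boldsymbol x}f=(J_{x_i}f_i)_{i\le n}$. A *local sampler of order $k$* is a measurable family of $\pi_f$-reversible kernels $P_f$ such that
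$$P_f(\boldsymbol x,\cdot)\le N\,Q(\boldsymbol x,J_{\boldsymbol x}f;\cdot) \tag{1.2}$$
for one Markov kernel $Q$, which may depend on $n$ and $\kappa$. Unless stated otherwise, $N=2$.

Every reversible accept-reject chain with a proposal $Q'(\boldsymbol x,J_{\boldsymbol x}f;\cdot)$ qualifies, with $Q=(Q'+\delta_{\boldsymbol x})/2$. The proposal may be singular and may couple the coordinates, and the acceptance rule may use all of $f$. Larger $N$ covers any reversible rule for choosing among $N-1$ such candidates and the current point.

With $\mathcal E_P(F)=\frac12\iint(F(\boldsymbol y)-F(\boldsymbol x))^2\,\pi(d\boldsymbol x)P(\boldsymbol x,d\boldsymbol y)$, define the *coordinate relaxation time*
$$\tau(P)=\max_i\ \sup_\varphi\ \frac{\operatorname{Var}_\pi\varphi(x_i)}{\mathcal E_P(\varphi(x_i))}.$$
Linear $\varphi$ gives the square-jump criterion of [4]. We allow all $\varphi$ because a general proposal, such as a reflection, can jump far without mixing. Note that $\tau(P)$ is at most the inverse spectral gap.

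We shall show that the best worst-case value of $\tau$ on $\mathcal T_\iota(n,\kappa)$ is, up to constants,
$$\tau_0(n,\kappa)=\min\{\kappa n^{1/d},\,n^{1/(2k-3)}\},\qquad \tau_1(n,\kappa)=n^{1/d}\min\{\sqrt\kappa,\,n^{2/(d(4k-1))}\}. \tag{1.3}$$

The closest upper bounds do not have to find the scales. The fMALA proposal [7] reaches $n^{1/5}$ on i.i.d. targets with three derivatives, and first-order locally balanced proposals reach $n^{1/3}$ [12, 21]. Dobson, Sanz-Serna and Zygalakis [6] obtain arbitrarily small exponents from integrators that evaluate gradients at further points, and their scale-free result uses the $\lambda_i$ in the mass matrix. The lower bounds in [5, 11, 15, 20] concern specified families of proposals. We know of no published result that gives the cost of unknown scales over all Hessian-aware proposals.

Section 2 introduces a proposal that attains (1.3), and Section 3 studies it in one dimension. Section 4 proves the upper and lower bounds and collects them in Theorem 4.3. Section 5 draws the consequences for existing Hessian-aware methods, and Section 6 concludes.

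## 2. A Hermite-balanced algorithm (HB)

A move from $x$ to $y$ is likely to be accepted when its two ends agree on the step length and on the energy difference. For a smooth function $u$ and $r\ge0$, set
$$S_ru(x,y)=\sum_{j=0}^r\frac{\binom rj}{\binom{2r}j}\frac{(y-x)^j}{j!}\,u^{(j)}(x).$$
Hermite's two-point formula [10], which follows by integrating by parts $2r$ times, reads
$$S_ru(y,x)-S_ru(x,y)=\frac1{(2r)!}\int_x^y(t-x)^r(t-y)^ru^{(2r+1)}(t)\,dt. \tag{2.1}$$
Thus two points that each know $r$ derivatives of $u$ can agree on a number to order $2r+1$.

In this section and the next, $f$ is a single component of (1.1). Put
$$p=2k-3+2\iota,\qquad \omega(t)=\begin{cases}f''(t),&\iota=0,\\ f'(t)/t,&\iota=1.\end{cases}$$
Let $\hat\omega(x,y)$ be $S_{k-2+\iota}\,\omega(x,y)$ clipped to $[\omega(x)/2,2\omega(x)]$. Let $D(x,y)$ be $S_kf(x,y)-f(x)$ clipped to $[-1,1]$. Both are functions of $x$, $y$ and $J_xf$. The exception is $x=0$ when $\iota=1$, and on this null set we propose no move.

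Let $z=(x+y)/2$, and let $\sigma>0$ be smaller than a suitable constant. We use one of two step lengths:
$$L(x,y)=\sigma\max\{\iota|z|,\,1\}\qquad\text{(fixed)},$$
$$L(x,y)=\sigma\max\{\iota|z|,\,\delta\,\hat\omega(x,y)^{-1/2}\},\quad\delta=\sigma^{4\iota/(4k-1)}\qquad\text{(adaptive)}.$$
The adaptive rule needs no information about the scale. For $\iota=1$ it takes multiplicative steps, as in [8], and consults the curvature only near the mode.

The proposal has density
$$q(x,y)=\frac1{200\,L(x,y)}\Big(1-\frac{|y-x|}{L(x,y)}\Big)_+^2e^{-D(x,y)}, \tag{2.2}$$
and its remaining mass stays at $x$. This is a higher-order form of local balancing [12]. Proposals that hold some coordinates fixed also appear in [21]. Here the holding probability absorbs the normalizing constant.

> **Algorithm 1** One step of HB from $\boldsymbol x$
>
> 1. For each $i$ independently, draw $y_i$ uniformly from $\{y:|y-x_i|\le6L_i(x_i,x_i)\}$.
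> 2. Keep $y_i$ with probability $12L_i(x_i,x_i)\,q_i(x_i,y_i)$. Otherwise reset $y_i=x_i$.
> 3. Move to $\boldsymbol y$ with probability $1\wedge\prod_{i:\,y_i\ne x_i}\dfrac{\pi_i(y_i)q_i(y_i,x_i)}{\pi_i(x_i)q_i(x_i,y_i)}$. Otherwise stay at $\boldsymbol x$.

## 3. Reversibility and one-dimensional estimates for HB

Measure lengths in units of $\lambda$, and translate the mode to $0$ if $\iota=0$. Then $f\in\mathcal G$, $\frac12\le\omega\le2$, and $|\omega^{(j)}|\le1$ for $1\le j\le2k-1$. For $\iota=1$ this follows from $\omega(t)=\int_0^1f''(st)\,ds$.

Put $b=1/\lambda$ for the fixed rule and $b=\delta$ for the adaptive rule, and let $L_t=\sigma\max\{\iota|t|,b\}$. Both $L(x,y)$ and $L(y,x)$ lie in $[L_z/2,2L_z]$, and $t\mapsto L_t$ is $\sigma$-Lipschitz. Hence, for small $\sigma$,
$$q(x,y)+q(y,x)>0\ \Longrightarrow\ |y-x|\le3L_x\ \text{ and }\ L(x,y),L(y,x)\in[L_x/3,3L_x], \tag{3.1}$$
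$$|y-x|\le L_x/4\ \Longrightarrow\ q(x,y),\,q(y,x)\ge c/L_x. \tag{3.2}$$
By (3.1), $\int q(x,y)\,dy\le\frac12$, and the probability in Step 2 is at most $72e/200<1$. Algorithm 1 is therefore the MH kernel [19] of a product proposal, so it is a local sampler of order $k$.

LEMMA 3.1. *The one-dimensional MH kernel $K$ with proposal (2.2) has spectral gap at least $c\,\sigma^2b^{2-\iota}$.*

*Proof.* Put $t_1=\sigma b/16$, $t_{j+1}=t_j+L_{t_j}/8$, $I_0=[-t_1,t_1]$ and $I_j=(t_j,t_{j+1}]$. Then $|I_{j-1}|\le|I_j|\le2|I_{j-1}|$. Let $\varphi_j$ be the Lebesgue mean of $\varphi$ on $I_j$.

For $x\in I_j$ and $y\in I_{j-1}$, (3.2) shows that the stationary flow has density at least $c\,\pi(x)/|I_{j-1}|$. The analogous bound holds for $x,y\in I_0$. By Jensen's inequality,
$$\int_{I_0}(\varphi-\varphi_0)^2d\pi+\sum_{j\ge1}\int_{I_j}(\varphi-\varphi_{j-1})^2d\pi\le C\mathcal E_K(\varphi).$$
With $w_j=|I_j|\pi(t_{j+1})$ we have $w_j\le\pi(I_j)$ and $\pi(I_{j+1})\le2w_j$. Hence
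$$\sum_{j\ge1}w_j(\varphi_j-\varphi_{j-1})^2\le C\mathcal E_K(\varphi),\qquad \int_0^\infty(\varphi-\varphi_0)^2d\pi\le C\mathcal E_K(\varphi)+4\sum_{j\ge1}w_j(\varphi_j-\varphi_0)^2 .$$
The discrete Hardy inequality [14] states that
$$\sum_{j\ge1}w_j(\varphi_j-\varphi_0)^2\le4\sup_l B_l\sum_{j\ge1}w_j(\varphi_j-\varphi_{j-1})^2,\qquad B_l=\sum_{j\ge l}w_j\sum_{j=1}^lw_j^{-1}.$$
Since $\pi(t')\le Ce^{t-t'}\pi(t)$ for $0\le t\le t'$,
$$B_l\le C(1+|I_l|)\sum_{j=1}^l|I_j|^{-1}e^{-(t_{l+1}-t_{j+1})}.$$
For $\iota=0$ the sum is geometric and $B_l\le C(\sigma b)^{-2}$. For $\iota=1$, use $t_{l+1}-t_{j+1}\ge|I_l|$ for $j<l$ to get
$$B_l\le C+C\sum_j|I_j|^{-1}\le C+C\int_0^\infty L_t^{-2}dt\le C\sigma^{-2}b^{-1}.$$
The negative half-line is treated in the same way, with the same $\varphi_0$. □

Let $\gamma=2k-3$ for the adaptive rule with $\iota=0$, and let $\gamma=d$ in the other three cases. Define
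$$\tilde q(x,y)=\frac{\pi(y)q(y,x)}{\pi(x)},\qquad H(x)^2=\int\big(\sqrt{q(x,y)}-\sqrt{\tilde q(x,y)}\big)^2dy.$$

LEMMA 3.2. *We have $\int H^2d\pi\le C\sigma^{2\gamma}$, and $H(x)\le C\sigma^{3/4}$ for $|x|\le\sigma^{-1/4}$.*

*Proof.* Let $|x|\le\sigma^{-1/4}$. By (3.1) and $|f'(t)|\le2|t|$, no clipping occurs at either end of a possible move. Then (2.1) gives
$$|f(x)+D(x,y)-f(y)-D(y,x)|\le CL_x^d,\qquad|\log L(x,y)-\log L(y,x)|\le CL_x^p .$$
The second difference vanishes for the fixed rule, and also for the adaptive rule when $\iota|x|\ge3\delta$. The function $L^{-1/2}(1-|y-x|/L)_+$ has derivative at most $CL^{-1/2}$ in absolute value with respect to $\log L$. Therefore
$$H(x)^2\le CL_x^{2d}+C(\sigma\delta)^{2p}\,\mathbf 1\{\iota|x|<3\delta\},$$
where the last term is present only for the adaptive rule. This gives the pointwise bound.

The first term integrates to at most $C\sigma^{2d}$. The second integrates to at most $C\sigma^{2(2k-3)}$ if $\iota=0$, and to at most $C\delta^{4k-1}\sigma^{4k-2}=C\sigma^{2d}$ if $\iota=1$. By (3.1), the region $|x|>\sigma^{-1/4}$ contributes at most $2\pi(|x|>\sigma^{-1/4}/2)\le C\sigma^{2d}$. □

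## 4. Complexity and optimal scaling of local samplers in high dimensions

Write $d_H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. We use three standard facts: $d_H$ dominates total variation, $d_H^2$ is subadditive over products, and $d_H^2$ is at most the Kullback-Leibler divergence. A superscript $\top$ denotes the exchange of $x$ and $y$.

### 4.1. Upper bounds

Let $Q_i$ be the HB proposal for coordinate $i$, and let $\mu_i=\pi_i(dx)Q_i(x,dy)$. Lemma 3.2 gives $d_H^2(\mu_i,\mu_i^\top)\le C\sigma^{2\gamma}$. The accepted flow of the HB kernel $P$ is
$$\bigotimes_j\mu_j\wedge\bigotimes_j\mu_j^\top\ \ge\ (\mu_i\wedge\mu_i^\top)\otimes\Big(\bigotimes_{j\ne i}\mu_j\wedge\bigotimes_{j\ne i}\mu_j^\top\Big).$$
The last factor has mass at least $1-C\sqrt n\,\sigma^\gamma$. This is at least $\frac12$ for $\sigma=c_0n^{-1/(2\gamma)}$ with $c_0$ small. Hence $\mathcal E_P(\varphi(x_i))\ge\frac12\mathcal E_{K_i}(\varphi)$. Applying Lemma 3.1 to the better of the two step rules gives
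$$\tau(P)\le C\tau_\iota(n,\kappa). \tag{4.1}$$

For mixing of the whole vector, let $n$ be large and take $\sigma=c_0(n\log n)^{-1/(2\gamma)}$. Each $K_i$ holds with probability at least $\frac12$, so it has nonnegative spectrum. The product $\boldsymbol K=\bigotimes K_i$ therefore has gap
$$\mathsf g\ge c/\tau_\iota(n\log n,\kappa)\ge c/(n\log n).$$

Let $r_i(x,\cdot)$ be the density of the absolutely continuous part of $Q_i(x,\cdot)$ with respect to $K_i(x,\cdot)$. The rejection probability of $K_i$ is $\int(q-\tilde q)_+\,dy\le2H(x)$. It follows that $r_i\ge1-4H(x)$ and $d_H^2(Q_i(x,\cdot),K_i(x,\cdot))\le3H(x)^2$.

Put $t=\log n$. For $w\ge1-1/(2t)$, Taylor's theorem gives $w^{-t}\le1-t(w-1)+8t^2(w-1)^2$. By Lemma 3.2 this applies to $w=\sqrt{r_i}$ when $|x|\le\sigma^{-1/4}$ in the units of Section 3. For such $x$,
$$\int r_i^{-t/2}\,K_i(x,dy)\le1+Ct^2H(x)^2 .$$
Under $\pi(d\boldsymbol x)\boldsymbol K(\boldsymbol x,d\boldsymbol y)$, independence and Markov's inequality show that $r=\prod_ir_i$ satisfies
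$$\Pr(r<e^{-8})\le Cne^{-c\sigma^{-1/2}}+\exp(-4t+Ct^2n\sigma^{2\gamma})\le Cn^{-3}.$$

The accepted flow of $P$ dominates $(r\wedge r^\top)\,\pi(d\boldsymbol x)\boldsymbol K(\boldsymbol x,d\boldsymbol y)$. For $0\le F\le\beta$ we thus obtain a weak Poincaré inequality, of the kind used in [1]:
$$\mathcal E_P(F)\ge e^{-8}\big(\mathsf g\operatorname{Var}F-Cn^{-3}\beta^2\big).$$
The lazy kernel $\bar P=(I+P)/2$ preserves $0\le F\le\beta$ and satisfies $\operatorname{Var}\bar PF\le\operatorname{Var}F-\mathcal E_P(F)/2$. Iterating from the density of an initial law $\mu_0\le\beta\pi$ gives
$$\|\mu_0\bar P^T-\pi\|_{TV}\le\beta\big(e^{-cT/\tau_\iota(n\log n,\kappa)}+Cn^{-1/2}\big). \tag{4.2}$$
After enlarging $C$, this holds for all $n\ge2$.

### 4.2. A random target and a two-point inequality

Random targets were used against specific algorithms in [20]. We need one that defeats all local samplers.

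Fix a strictly positive Schwartz function $\chi$ equal to $1$ on $[-5,5]$. For a polynomial $\theta(s)=\sum_{j=\iota}^{2k+2}\theta_js^j$, write $|\theta|=\max_j|\theta_j|$ and define
$$G_\theta(s)=\frac{s^2}2+\int_0^s\chi(s')\theta(s')\,ds'.$$
We use constants $\epsilon_1,\epsilon_2,\epsilon_3$ depending only on $k$, each small enough in terms of the preceding ones. Choose $\epsilon_1$ so that $G_\theta\in\mathcal G$ whenever $|\theta|\le\epsilon_1$.

Given $\Lambda\ge1$, let $\nu$ be the law of $f(t)=G_\theta((t-m)/\lambda)$, which we identify with its three independent parameters:

- $\theta$ is uniform on the cube $|\theta|\le\epsilon_1$.
- $\lambda$ equals $1$, $\Lambda$ or $\max\{1,\Lambda U^2\}$, each with probability $\frac13$, where $U$ is uniform on $[0,1]$.
- $m$ is uniform on $[-10\Lambda,10\Lambda]$ if $\iota=0$, and $m=0$ if $\iota=1$.

The density $\pi_f(x)$ is within constant factors of $\lambda^{-1}e^{-(x-m)^2/(2\lambda^2)}$.

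Let $\mathcal I=\{\lambda=\Lambda,\ |m|\le\Lambda,\ |\theta|\le\epsilon_3\}$, so that $\nu(\mathcal I)\ge c$. Let $U_f=[m,m+\Lambda]$ if $\iota=0$, and $U_f=[1,2]$ if $\iota=1$. Writing $h=|y-x|$ and $[x,y]$ for the segment between $x$ and $y$, define
$$\Xi=\mathbf 1\{f\in\mathcal I,\ [x,y]\cap U_f\ne\emptyset\},\qquad W(f,x,y)=\Xi\,\min\{1,\ (h/\Lambda)^{2p},\ \Lambda^\iota h^{2d}\}.$$
The next lemma says that the two ends of a move cannot balance their flows with a squared relative error smaller than order $W$.

LEMMA 4.1. *For all $x\ne y$ and all Borel functions $A,B:\mathbb R^k\to[0,\infty)$,*
$$\int W\,A(J_xf)^2\,\pi_f(x)\,d\nu\le C\mathcal D,\qquad\mathcal D:=\int\Big(A(J_xf)\sqrt{\pi_f(x)}-B(J_yf)\sqrt{\pi_f(y)}\Big)^2d\nu .$$

*Proof.* For a function $u$, playing the role of $f'$, put $A[u]=A(u(x),\dots,u^{(k-1)}(x))$, and define $B[u]$ likewise at $y$. Let
$$\Delta u=\int_x^yu,\qquad R[u]=A[u]-e^{-\Delta u/2}B[u],$$
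so that $\mathcal D=\int R[f']^2\pi_f(x)\,d\nu$.

Call a function *flat* at a point if it vanishes there together with its first $k-1$ derivatives. If $u^*-u$ is flat at $x$ and $u^*-v$ is flat at $y$, then
$$A[u]=R[u^*]+e^{\Delta(v-u^*)/2}\big(A[v]-R[v]\big). \tag{4.3}$$
If $w$ is flat at both points, then
$$(1-e^{-\Delta w/2})A[u]=R[u+w]-e^{-\Delta w/2}R[u]. \tag{4.4}$$
For short moves we shall use (4.3) to carry $A$ from wide targets to narrow ones, where (4.4) bounds it.

*Step 1: long moves.* Suppose $h>\Lambda$ and $\Xi=1$. Put $\bar x=(x-m)/\Lambda$, $\bar y=(y-m)/\Lambda$, and
$$\vartheta(s)=\epsilon_3\,s^2\left(\frac{(s-\bar x)(\bar y-s)}{(1+|\bar x|)(1+|\bar y|)}\right)^k .$$
Then $|\vartheta|\le C\epsilon_3$. Replacing $\theta$ by $\theta+\vartheta$ adds to $f'$ a function $w$ that is flat at $x$ and $y$.

The segment $[\bar x,\bar y]$ contains a unit subinterval of $[-1,3]$. We have $\vartheta\ge0$ on the segment, and the integral of $\vartheta$ over the middle half of that subinterval is at least $c$. Hence $c\le|\Delta w|\le C$.

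For fixed $m$, the replacement is a translation that stays in the cube and changes $\pi_f(x)$ by a bounded factor. Squaring and integrating (4.4) proves the lemma in this case.

*Step 2: reduction to polynomials.* From now on $h\le\Lambda$, and we may assume that $\Xi$ is not identically zero. Put $\ell_*=\max\{1,h\}$. If $\iota=0$, let $o=(x+y)/2$, and note that $|o|\le3\Lambda$. If $\iota=1$, let $o=0$, and note that $|x|,|y|\le3\ell_*$.

For $\ell\in[\ell_*,\Lambda]$, the polynomials
$$e_j^\ell(t)=(t-o)^j/\ell^{j+1},\qquad\iota\le j\le2k+2,$$
form a basis of a space $V$ that does not depend on $\ell$. Let $|u|_\ell$ be the largest absolute coordinate of $u$ in this basis. Define
$$\mathcal B(\epsilon)=\{\xi:\ |\xi_0|\le2+\epsilon,\ |\xi_1-1|\le\epsilon,\ |\xi_j|\le\epsilon\ \text{for }j\ge2\},\qquad u_{\ell,\rho}(\xi)=\rho\,\xi_0e_0^\ell+\sum_{j\ge1}\xi_je_j^\ell ,$$
where $0<\rho\le1$ and $\xi_0$ is absent if $\iota=1$. With Lebesgue measure in $\xi$, set
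$$\mathcal A(\ell,\rho)=\|A[u_{\ell,\rho}]\|_{L^2(\mathcal B(\epsilon_2))},\qquad\mathcal R(\ell)=\|R[u_{\ell,1}]\|_{L^2(\mathcal B(2\epsilon_2))}.$$

If $|x-m|,|y-m|<5\lambda$, then $f'$ agrees near $[x,y]$ with $u_{\ell,1}(\xi)$ for some $\xi$. For fixed $\lambda\in[\ell/2,\ell]$ and $|m-o|\le3\ell$, the map $\theta\mapsto\xi$ is affine, and its linear part and the inverse of that part are bounded. When $\Xi=1$ and $\ell=\Lambda$, we have $|m-o|\le3\Lambda/2$, so $\xi\in\mathcal B(\epsilon_2)$. Hence
$$\int\Xi\,A(J_xf)^2\pi_f(x)\,d\nu\le C\Lambda^{-1}\mathcal A(\Lambda,1)^2. \tag{4.5}$$

Conversely, fix $\xi\in\mathcal B(2\epsilon_2)$. Consider the pairs $(m,\lambda)$ with $\lambda\in[(1-\epsilon_2)\ell,\ell]$ and, if $\iota=0$, with $|m-o+\xi_0\ell|\le\epsilon_2\ell$. Each of them produces $u_{\ell,1}(\xi)$ from some $\theta$ with $|\theta|\le C\epsilon_2\le\epsilon_1$. Each also has $|x-m|,|y-m|\le4\lambda$, and therefore $\pi_f(x)\ge c/\ell$.

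These pairs have probability at least $c(\ell/\Lambda)^{1/2}(\ell/\Lambda)^{1-\iota}$. For $\ell=1$ the factor $(\ell/\Lambda)^{1/2}$ can be dropped, because $\lambda$ has an atom there. This bounds from below the density of $\xi$ under $\pi_f(x)\nu(df)$ and gives
$$\mathcal R(\ell)^2\le C(\Lambda/\ell)^{1/2}\Lambda\mathcal D,\qquad\text{and}\qquad\mathcal R(1)^2\le C\Lambda^{1-\iota}\mathcal D\ \text{ if }\ell_*=1. \tag{4.6}$$

*Step 3: splicing.* Let $\Pi_0u$ be the polynomial of degree at most $2k-1$ such that $\Pi_0u$ is flat at $x$ and $\Pi_0u-u$ is flat at $y$. On $V$, put $\Pi=\Pi_0$ if $\iota=0$, and $\Pi u=t\,\Pi_0(u/t)$ if $\iota=1$. Then (4.3) applies with
$$u^*=u+\Pi(v-u).$$

In the variable $s=(2t-x-y)/(y-x)$ we have $\Pi_0s^j=\sum_{i\le2k-1}a_{ij}s^i$, with $a_{ij}$ depending only on $k$. For $j\le2k-1$, uniqueness of Hermite interpolation gives
$$s^j=(\Pi_0s^j)(s)+(-1)^j(\Pi_0s^j)(-s).$$
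Comparing coefficients yields $a_{00}=\frac12$ and, since $k\ge2$, $a_{2k-1,1}=0$.

Let $\eta=h/\ell\le1$. For $\iota=0$, the matrix of $\Pi$ in the basis $e^\ell$ has entries $a_{ij}(\pm\eta/2)^{j-i}$. For $\iota=1$, moving the centre of expansion from $0$ to the midpoint costs a bounded factor, so all entries are $O(\eta^{1-2k})$. In both cases $e_j^\ell$ and $\Pi e_j^\ell$ are $O(1/\ell)$ on $[x,y]$. Consequently
$$|\Pi e_j^\ell|_\ell\le C\eta^{-p}\ \ (j\ge1),\qquad|\Pi e_0^\ell|_\ell\le C\eta^{1-2k}\ \ (\iota=0),\qquad|\Delta(u-\Pi u)|\le C\eta|u|_\ell. \tag{4.7}$$
For $\iota=0$ and $j=1$, the first bound uses the cancellation $a_{2k-1,1}=0$.

*Step 4: shrinking the scale.* Starting from $\ell=\Lambda$, repeatedly replace $\ell$ by $\ell'=\ell/(1+\epsilon)$, where $\epsilon=\epsilon_3\eta^p$. Shorten the last step so as to stop at $\ell_*$.

At each step take $u=u_{\ell,\ell/\Lambda}(\xi)$ and $v=u_{\ell',\ell'/\Lambda}(\xi)$. These have the same value at $o$. Thus $v-u=Mu$, where $M$ is diagonal in the basis $e^\ell$, has entries $O(\epsilon)$, and annihilates $e_0^\ell$. By (4.7), $\Pi M$ has norm at most $C\epsilon_3$.

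It follows that the coordinates of $u^*=(I+\Pi M)u$ lie in $\mathcal B(2\epsilon_2)$. They depend linearly on $\xi$, with determinant at least $\ell/(2\Lambda)$. The same is true of the coordinates of $v$ in the basis $e^{\ell'}$. Taking $L^2$ norms in (4.3) and using (4.6) gives
$$\mathcal A(\ell,\ell/\Lambda)\le e^{C\epsilon\eta}\mathcal A(\ell',\ell'/\Lambda)+C(\Lambda/\ell)^{3/4}\sqrt{\Lambda\mathcal D}.$$

The numbers $\epsilon\eta=h/\ell'-h/\ell$ sum to at most $1$. At most $C(2^{-j}\Lambda/h)^p$ steps start in $(2^{-j-1}\Lambda,2^{-j}\Lambda]$. Since $p\ge1>3/4$, the errors form a convergent geometric series, and
$$\mathcal A(\Lambda,1)\le C\mathcal A(\ell_*,\ell_*/\Lambda)+C(\Lambda/h)^p\sqrt{\Lambda\mathcal D}. \tag{4.8}$$

*Step 5: spreading the gradient.* Now fix $\ell=\ell_*$, so that $\eta=\min\{1,h\}$. We claim that
$$\mathcal A(\ell_*,\ell_*/\Lambda)\le C\mathcal A(\ell_*,1)+C\eta^{1-2k}\mathcal R(\ell_*). \tag{4.9}$$
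For $\iota=1$ there is nothing to prove, since $\rho$ plays no role.

For $\iota=0$, raise $\rho$ from $\ell_*/\Lambda$ to $1$ in $n_*=\lceil\eta^{1-2k}/\epsilon_3\rceil$ equal steps of size $\epsilon$. Take $u=u_{\ell,\rho}(\xi)$ and $v=u_{\ell,\rho+\epsilon}(\xi)$, so that $u^*=u+\epsilon\xi_0\Pi e_0^\ell$. By (4.7), the coordinates of $u^*$ and $v$ lie in $\mathcal B(2\epsilon_2)$. As linear maps of $\xi$ they have determinants $\rho+\epsilon/2$ and $\rho+\epsilon$, because $a_{00}=\frac12$.

At the $j$th step both determinants are at least $j/(2n_*)$. Hence (4.3) gives
$$\mathcal A(\ell,\rho)\le e^{C\epsilon}\mathcal A(\ell,\rho+\epsilon)+C\sqrt{n_*/j}\;\mathcal R(\ell).$$
Summing over $j\le n_*$ proves (4.9).

*Step 6: the unknown energy difference.* Still with $\ell=\ell_*$, let
$$w(t)=\epsilon_3\,\ell^{-1}(t/\ell)^{2\iota}\big((t-x)(y-t)/\ell^2\big)^k\in V.$$
It is flat at $x$ and $y$, and it satisfies $|w|_\ell\le\epsilon_2$ and $c\eta^d\le|\Delta w|\le C$. For $\iota=1$ the lower bound holds because $\max\{|x|,|y|\}\ge\max\{1,h/2\}$, so that $|t|\ge\ell_*/4$ on a quarter of $[x,y]$. By (4.4),
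$$\mathcal A(\ell_*,1)\le C\eta^{-d}\mathcal R(\ell_*).$$

By (4.6), $\eta^{-d}\mathcal R(\ell_*)$ is at most $C(\Lambda/h)^{1/4}\sqrt{\Lambda\mathcal D}$ if $h\ge1$, and at most $Ch^{-d}\Lambda^{-\iota/2}\sqrt{\Lambda\mathcal D}$ if $h<1$. Combining this with (4.8) and (4.9) gives
$$\Lambda^{-1}\mathcal A(\Lambda,1)^2\le C\big((\Lambda/h)^{2p}+\Lambda^{-\iota}h^{-2d}\big)\mathcal D .$$
The lemma now follows from (4.5). □

### 4.3. Lower bounds

Fix a local sampler with $2\le N\le e^n$, put $\bar n=n/\log N$, and let $\Lambda\le\sqrt\kappa$. Draw $f_1,\dots,f_n$ independently from $\nu$, so that $f\in\mathcal T_\iota(n,\kappa)$. Then draw $\boldsymbol X\sim\pi_f$ and $\boldsymbol Y\sim P_f(\boldsymbol X,\cdot)$.

The acceptance decision carries little information about $f$, and the $n$ coordinates must share it. The reduction to one coordinate follows the direct-sum method of communication complexity [2].

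LEMMA 4.2. *There is an index $i$ with $\mathbb E\,W(f_i,X_i,Y_i)\le C/\bar n$.*

*Proof.* If $\iota=1$, we discard the null event that $X_i$ or $Y_i$ is zero. For fixed $(m,\lambda)$ and $x\ne y$, the map $\theta\mapsto(J_xf,J_yf)$ is an affine surjection onto $\mathbb R^{2k}$, by Hermite interpolation and $\chi>0$. Fubini's theorem in $\theta$ gives, for each $x$, a disintegration
$$\pi_f(x)\,\nu(df)=\zeta(x,J)\,dJ\ \nu_{x,J}(df).$$
Here the probability measure $\nu_{x,J}$, given $(m,\lambda)$, is absolutely continuous on the affine slice $\{\theta:J_xf=J\}$. By surjectivity, $J_yf$ has a density under $\nu_{x,J}$ for every $y\ne x$.

Put $Z_i=(X_i,J_{X_i}f_i)$. Given $\boldsymbol Z$, the $f_i$ are independent with laws $\nu_{Z_i}$. The chain rule for mutual information and (1.2) give
$$\sum_iI(f_i;Y_i\mid Z_i)\le I(f;\boldsymbol Y\mid\boldsymbol Z)\le\mathbb E\,\mathrm{KL}\big(P_f(\boldsymbol X,\cdot)\,\big\|\,Q(\boldsymbol Z;\cdot)\big)\le\log N .$$
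Choose $i$ whose term is at most $1/\bar n$. Let $\mathsf M$ be the law of $(f_i,X_i,Y_i)$. Let $\mathsf A$ be the law obtained by keeping $(Z_i,Y_i)$ and redrawing $f_i$ from $\nu_{Z_i}$. Then $\mathrm{KL}(\mathsf M\|\mathsf A)\le1/\bar n$. Reversibility gives $\mathsf M=\mathsf M^\top$, and so
$$d_H^2(\mathsf M,\mathsf A)\le1/\bar n,\qquad d_H^2(\mathsf A,\mathsf A^\top)\le4/\bar n .$$

Let $\Gamma$ be the symmetric law of $(X_i,Y_i)$, and work on $\{x\ne y\}$. Under $\mathsf A$, the law of $(x,y,J_yf)$ is absolutely continuous with respect to $\Gamma\otimes dJ$. The same holds under $\mathsf M$, since $\mathsf M\ll\mathsf A$. By the symmetry of $\mathsf M$, the law of $(x,y,J_xf)$ also has a density $\psi$ with respect to $\Gamma\otimes dJ$. With $A_{x,y}(J)^2=\psi(x,y,J)/\zeta(x,J)$, we obtain
$$\mathsf A=A_{x,y}(J_xf)^2\,\pi_f(x)\,\nu(df)\,\Gamma(dx,dy),\qquad\mathsf A^\top=A_{y,x}(J_yf)^2\,\pi_f(y)\,\nu(df)\,\Gamma(dx,dy).$$

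Since $W$ vanishes on the diagonal, integrating Lemma 4.1 against $\Gamma$ gives $\int W\,d\mathsf A\le C\,d_H^2(\mathsf A,\mathsf A^\top)$. Since $W\le1$, we also have $\int W\,d\mathsf M\le2\int W\,d\mathsf A+2d_H^2(\mathsf M,\mathsf A)$. □

Let $\varphi$ rise linearly from $0$ to $1$ across $U_{f_i}$ and be constant on either side. If $f_i\in\mathcal I$, both sides have mass at least $c$, so $\operatorname{Var}\varphi(x_i)\ge c$. Put
$$\Phi=\mathbf 1_{\mathcal I}(f_i)\,(\varphi(Y_i)-\varphi(X_i))^2,\qquad h=|Y_i-X_i|.$$

*Unknown mode.* Take $\Lambda^2=\min\{\kappa,\bar n\}$. Then $\Phi\le\Xi\min\{1,h^2/\Lambda^2\}\le W^{1/p}+\Lambda^{-2}W^{1/d}$. Jensen's inequality and Lemma 4.2 give
$$\mathbb E\Phi\le C\big(\bar n^{-1/p}+\Lambda^{-2}\bar n^{-1/d}\big)\le C/\tau_0(\bar n,\kappa).$$

*Known mode.* Take $\Lambda=\min\{\sqrt\kappa,\bar n^{2/(d(4k-1))}\}$. Since $2p+1=4k-1$ and $p=d-2$, we have $\Lambda^{2p+1}/\bar n\le\bar n^{-p/d}$.

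If $\Xi=1$ and $h>1$, then $W\ge\Lambda^{-2p}$. If $\Xi=1$ and $h\le1$, then the event $E=\{f_i\in\mathcal I,\ X_i\in[0,3]\}$ occurs, and $\Pr(E)\le C/\Lambda$. Therefore
$$\Phi\le\Xi\min\{1,h^2\}\le\Lambda^{2p}W+\mathbf 1_E\big(\Lambda^2W^{1/p}+(W/\Lambda)^{1/d}\big).$$
Hölder's inequality and Lemma 4.2 give
$$\mathbb E\Phi\le\frac C\Lambda\left(\frac{\Lambda^{2p+1}}{\bar n}+\Big(\frac{\Lambda^{2p+1}}{\bar n}\Big)^{1/p}+\bar n^{-1/d}\right)\le\frac C{\tau_1(\bar n,\kappa)} .$$

In both cases $\nu(\mathcal I)\ge c$. Hence some $f\in\mathcal T_\iota(n,\kappa)$ satisfies
$$\operatorname{Var}_{\pi_f}\varphi(x_i)\ge c,\qquad\mathcal E_{P_f}(\varphi(x_i))\le C/\tau_\iota(\bar n,\kappa). \tag{4.10}$$

For this $f$, let $F=\varphi(x_i)-\int\varphi(x_i)\,d\pi_f$ and $\mu_0=(1+F)\pi_f\le2\pi_f$. Since $s^T\ge1-T(1-s)$ on $[-1,1]$, the spectral theorem gives
$$\|\mu_0P_f^T-\pi_f\|_{TV}\ge\langle F,P_f^TF\rangle_{\pi_f}\ge\operatorname{Var}F-T\,\mathcal E_{P_f}(F). \tag{4.11}$$

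### 4.4. Optimal scaling

Estimates (4.1), (4.2), (4.10) and (4.11) together prove the main result.

THEOREM 4.3. *Let $k\ge2$, $n\ge2$, $\kappa\in[1,\infty]$ and $\iota\in\{0,1\}$, and let $\tau_\iota$ be given by (1.3). There are constants $c,C>0$, depending only on $k$, with the following properties.*

*(i) With the infimum taken over local samplers of order $k$ with $N=2$,*
$$c\,\tau_\iota(n,\kappa)\ \le\ \inf_P\ \sup_{f\in\mathcal T_\iota(n,\kappa)}\tau(P_f)\ \le\ C\,\tau_\iota(n,\kappa).$$
*Algorithm 1 attains the upper bound.*

*(ii) For every local sampler of order $k$ with $2\le N\le e^n$, some $f\in\mathcal T_\iota(n,\kappa)$ has $\tau(P_f)\ge c\,\tau_\iota(n/\log N,\kappa)$. For this $f$ there is an initial law $\mu_0\le2\pi_f$ such that $\|\mu_0P_f^T-\pi_f\|_{TV}\ge c$ for all $T\le c\,\tau_\iota(n/\log N,\kappa)$.*

*(iii) The lazy version of Algorithm 1, tuned as for (4.2), satisfies*
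$$\|\mu_0\bar P_f^T-\pi_f\|_{TV}\le\beta\big(e^{-cT/\tau_\iota(n\log n,\kappa)}+Cn^{-1/2}\big)$$
*for every $f\in\mathcal T_\iota(n,\kappa)$, every $\mu_0\le\beta\pi_f$ and every $T$.*

REMARK 4.4. Some uncertainty about the shapes is necessary for any lower bound. If a common shape $g$ with $g'(0)=0$ were known, a proposal could recover $\lambda_i$ from $x_i$ and $f_i'(x_i)$, and then draw independent samples.

## 5. Comparison with Hessian-aware methods

Table 5.1 lists the exponents of $n$ given by Theorem 4.3.

TABLE 5.1. *Optimal exponent of $n$ for local samplers on the targets (1.1).*

| Information available | $k=2$ | $k=3$ | $k=4$ | general $k$ |
|---|---|---|---|---|
| Scales known ($\kappa=1$) | $1/5$ | $1/7$ | $1/9$ | $\frac1{2k+1}$ |
| Mode known, scales arbitrary | $9/35$ | $13/77$ | $17/135$ | $\frac{4k+1}{(2k+1)(4k-1)}$ |
| Mode and scales arbitrary | $1$ | $1/3$ | $1/5$ | $\frac1{2k-3}$ |

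The last row is the first row with $k$ replaced by $k-2$. Thus not knowing the mode and the scales costs exactly two derivatives.

For $k=2$ and unknown mode, the optimal cost is $\min\{\kappa n^{1/5},n\}$. Adapting the step length to the Hessian therefore improves the order only when $\kappa$ exceeds $n^{4/5}$. No regularized, damped or fractional power of the local Hessian beats the better of ignoring the scales and adapting to them fully.

Call a sampler *equivariant* if it commutes with translations and positive rescalings of the coordinates. These maps leave $\tau$ unchanged, so we may apply them to the hard target for $\iota=0$ and $\kappa=\infty$. This gives the following.

COROLLARY 5.1. *Every equivariant local sampler of order $k$ with $N=2$ has $\tau(P_f)\ge c\,n^{1/(2k-3)}$ for some product target with its mode at the origin and $\frac12I\preceq\nabla^2f\preceq2I$.*

For $k=2$, the corollary covers the unregularized stochastic Newton method [13], the method of [16], and simplified manifold MALA [9] with the Hessian as metric. For any choice of their step parameters, each has $\tau\ge cn$ on some target of condition number at most $4$. On that same target, HB with the fixed rule has $\tau\le Cn^{1/5}$.

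The sSN algorithm is equivariant and uses two derivatives, but it is not reversible. To see this, work in one dimension and fix $x$ and $s$, with $y=x+\sigma s$. The frozen acceptance probabilities in the two directions are MALA acceptance probabilities, so both are $1-O(\sigma^3)$. The chain actually proposes $x$ from $y$ with the Hessian at $y$. Expanding the two Gaussian densities shows that its transition density $p_\sigma$ satisfies
$$\log\frac{\pi(x)\,p_\sigma(x,y)}{\pi(y)\,p_\sigma(y,x)}=\frac{\sigma s\,f'''(x)}{2f''(x)}\big(s^2f''(x)-1\big)+O(\sigma^2).$$
Detailed balance therefore fails for small $\sigma$ unless $f$ is quadratic. By Theorem 4.3, no other acceptance rule, with this or any other local Hessian-aware proposal, can restore detailed balance and give $\tau=O(n^{1/3})$ throughout $\mathcal T_0(n,\infty)$. When the mode is known, adaptive HB is reversible, needs no scale information, and improves $n^{1/3}$ to the optimal $n^{9/35}$.

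## 6. Conclusions

We have determined the optimal coordinate relaxation time of reversible local samplers on smooth, strongly log-concave product targets. The result holds for every order $k\ge2$ and every range of scales, with the mode known or unknown. The obstruction is that the two ends of a move must agree on a step length while seeing different derivatives. Hermite interpolation gives both the best attainable agreement and the targets that rule out anything better.

The lower bounds extend to every class of targets that contains these products. The upper bounds use the product structure, and their constants have not been tuned. We have bounded the coordinate relaxation time and the warm-start mixing time of HB, but not its full spectral gap or its behavior from a cold start. Nonreversible chains, chains with memory, and proposals that evaluate derivatives at further points lie outside the model. In particular, we do not know whether the order $n$ barrier for Hessian-aware proposals persists when detailed balance is weakened to invariance.
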